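\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Einstein from Non-Gaussian Noise:\\ The Limits of Phase Locking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When pure noise observations are cyclically aligned to a template and averaged, the average resembles the template. For white Gaussian noise, Balanov, Huleihel and Bendory explained this ``Einstein from noise'' (EfN) effect by proving that the Fourier phases of the average lock to those of the template. They also stated that, as the signal length $d$ grows, the same holds for all i.i.d.\ noise with a finite fourth moment.

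We show that this extension is false, and determine how much of it can be recovered. For every non-Gaussian i.i.d.\ noise of finite variance, and infinitely many $d$, there is a template with a perfectly flat spectrum for which a constant fraction of the limiting phases are off by a constant angle. We then consider noise with a finite fourth moment and unit-norm templates with entries $O(d^{-1/2})$ and autocorrelation sidelobes $o(1/\log d)$. Given $\gamma_d\ge1$, we ask whether, for all such templates, the phases lock at every Fourier coefficient of magnitude at least $\gamma_d/\sqrt d$. For skewed noise, this happens if and only if $\gamma_d/\sqrt{\log d}\to\infty$. For lattice noise of zero skewness, it happens if and only if $\gamma_d\to\infty$. For all other noise, it always happens. Finally, for positively skewed noise, such as centered Poisson noise, we construct templates in this class whose EfN average takes its phases from a second, prescribed signal, at each fixed frequency present in that signal.
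\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An estimator that is fitted to a model can return features of the model that the data do not contain. The best known illustration is the \emph{Einstein from noise} (EfN) experiment~\cite{shatsky,henderson}. Images of pure noise are shifted to match a portrait of Einstein as well as possible, and their average shows Einstein.

Balanov, Huleihel and Bendory~\cite{BHB} identified the mechanism for white Gaussian noise. As the number of observations grows, each Fourier phase of the average converges to the corresponding phase of the template. We call this \emph{phase locking}. Their proof uses the rotational symmetry of Gaussian Fourier coefficients. Since the Fourier coefficients of a long i.i.d.\ sequence are nearly Gaussian, one expects the noise distribution to become irrelevant when the signal length $d$ is large. Theorem~5.2 of~\cite{BHB} states this for every noise law with a finite fourth moment.

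This paper shows that the noise distribution remains relevant. Over all templates, phase locking characterizes the Gaussian law. Over templates with evenly spread energy and small sidelobes, it is governed by exactly two properties of the noise: whether it is skewed, and whether it takes values in a lattice. Poisson noise, the basic model for electron counts, has both.

\paragraph{Main results.}
Theorem~\ref{thm:flat} is a lower bound for every non-Gaussian noise law of finite variance. For infinitely many $d$, some template with a perfectly flat spectrum has a phase bias bounded away from zero at a constant fraction of the frequencies. Thus, no requirement of spectral flatness can extend phase locking beyond Gaussian noise.

The remaining results assume a finite fourth moment. They concern \emph{regular} templates, which have unit norm, entries $O(d^{-1/2})$, and autocorrelation sidelobes $o(1/\log d)$. Theorem~\ref{thm:expansion} expands each Fourier coefficient of the limiting average. The first term is a multiple of the template, and the second is the skewness times a multiple of the \emph{entrywise square} of the template. No smoothness of the noise law is assumed. Theorem~\ref{thm:class} then determines, for every such law, how far above the typical magnitude $d^{-1/2}$ a Fourier coefficient must be for its phase to lock.

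Two constructions give the matching lower bounds. Proposition~\ref{prop:hidden} hides a second signal in the envelope of the template, and skewed noise reproduces its low-frequency phases. Proposition~\ref{prop:lattice} shows that lattice noise biases the phases even when it is symmetric and the envelope is asymptotically constant.

\paragraph{Organization.}
Section~\ref{sec:form} sets up the model. Section~\ref{sec:prev} describes the motivation and earlier work. The three theorems appear in Section~\ref{sec:main} and the two constructions in Section~\ref{sec:examples}. Section~\ref{sec:disc} discusses their scope. The proofs are collected in the appendix.

\section{Problem Formulation and Notation}\label{sec:form}

\paragraph{Notations.}
Vectors in $\R^d$ are indexed modulo $d$. We write $\delta_a$ for a standard basis vector, $\one_I$ for the indicator vector of a set $I$, $\one$ for the all-ones vector, and $x^2$ for the entrywise square of $x$. The cyclic shift is $[\T_\ell x]_i=x_{i-\ell}$. We set
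\[
j=\sqrt{-1},\qquad e(t)=e^{2\pi jt},\qquad \theta=\sqrt{2\log d}.
\]
The letters $g,g'$ denote standard Gaussian vectors in $\R^d$, independent of each other and of the noise. Constants $c,C>0$ may change between occurrences. They may depend on the noise law and on parameters declared fixed, but never on $d$ or on the frequency.

\paragraph{Problem formulation.}
Let $\xi$ be a real random variable with mean zero and variance one, whose law does not depend on $d$. Its \emph{skewness}, when defined, is $\kappa=\E\xi^3$. It is \emph{lattice} if it takes values in $\xi_0+h\mathbb Z$ for some $\xi_0\in\R$ and $h>0$.

An observation $n\in\R^d$ consists of independent copies of $\xi$. Given $x\in\R^d$, its alignment is
\[
R=\argmax_{0\le\ell<d}\,\langle n,\T_\ell x\rangle,
\]
with ties broken uniformly at random. The EfN estimator $\hat x$ is the average of $M$ independent copies of $\T_{-R}n$. By the strong law of large numbers,
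\[
\hat x\xrightarrow{\ \mathrm{a.s.}\ }\mu(x):=\E[\T_{-R}n]\qquad\text{as }M\to\infty.
\]
As in~\cite{BHB}, we let $M\to\infty$ first and $d\to\infty$ second.

\paragraph{Fourier space notation.}
The discrete Fourier transform (DFT) is $\F\{y\}[k]=d^{-1/2}\sum_iy_i\,e(-ki/d)$. Let $X$, $\hat X$ and $U$ be the DFTs of $x$, $\hat x$ and $\mu(x)$. Then
\begin{equation}\label{eq:U}
U[k]=\E\big[\F\{n\}[k]\;e(kR/d)\big].
\end{equation}
When $X[k]\ne0$, the \emph{phase bias} at frequency $k$ is
\[
B_k(x)=\big|\arg(U[k]/X[k])\big|\in[0,\pi],
\]
with the convention $B_k(x)=\pi$ if $U[k]=0$. If $U[k]\neq0$, the mean squared error (MSE) of the $k$-th phase of $\hat x$, measured modulo $2\pi$, tends to $B_k(x)^2$ as $M\to\infty$. A lower bound on $\sin B_k(x)$ is therefore an error floor that more observations cannot remove.

\paragraph{Assumptions.}
A \emph{template} is a vector with $\|x\|_2=1$, $X[0]=0$, and $X[k]\ne0$ for $k\neq0$. It is \emph{flat} if $|X[k]|=(d-1)^{-1/2}$ for all $k\ne0$. Its sidelobe level is
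\[
\rho_d=\max_{\ell\ne0}|\langle x,\T_\ell x\rangle|.
\]
A sequence of templates, one for each large $d$, is \emph{regular} if
\begin{equation}\label{eq:regular}
\rho_d\log d\to0\qquad\text{and}\qquad\|x\|_\infty\le K/\sqrt d\quad\text{for a fixed }K\ge1.
\end{equation}
The autocorrelations of a template sum to zero, so $\rho_d\ge1/d$. Fourier inversion then gives
\begin{equation}\label{eq:Xrho}
|X[k]|^2\le\rho_d+1/d\le2\rho_d.
\end{equation}
In particular, flat templates and regular sequences both satisfy the high-dimensional hypothesis of~\cite[Assumption~4.2]{BHB}.

\section{Cryo-EM and Non-Gaussian Noise}\label{sec:prev}

In cryo-electron microscopy (cryo-EM), very noisy images are aligned to a reference before they are combined. The danger of recovering the reference from the noise is well recognized~\cite{henderson}. The raw measurements are electron counts, and a Poisson count of mean $\nu$, once centered and scaled, is lattice with skewness $\nu^{-1/2}$. It is therefore useful to know which conclusions of a Gaussian analysis carry over to counts.

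\paragraph{Previous work.}
The closest work is~\cite{BHB}. Its Theorem~4.1 proves phase locking for white Gaussian noise in fixed dimension, and its Theorem~4.3 gives $U[k]\sim\theta X[k]$ for that noise in high dimension. We do not dispute these results. Its Theorem~5.2 asserts that $B_k\to0$ for each fixed $k$, with a phase MSE of order $1/M$, for all i.i.d.\ noise with a finite fourth moment. The argument uses a central limit theorem for finitely many Fourier coefficients. This is not enough, for two reasons. The shift $R$ depends on all $d$ coefficients. Also, $U[k]$ itself tends to zero, so an additive error $o(1)$ says nothing about its phase.

Other analyses of template bias treat the selection of highly correlated samples~\cite{wang}, expectation-maximization~\cite{EM}, and Procrustes alignment~\cite{yinling}, under Gaussian or spherically symmetric noise. The general fact that a conditional mean of non-Gaussian noise need not be parallel to the filter defining the condition is familiar from spike-triggered averaging~\cite{paninski}. We know of no earlier classification of noise laws for high-dimensional phase locking.

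\paragraph{Related probabilistic results.}
Esseen~\cite{esseen} showed that a normalized sum of $d$ i.i.d.\ variables with three moments is within $o(d^{-1/2})$ of the normal law, in Kolmogorov distance, exactly when the summands are non-lattice with zero skewness. Theorem~\ref{thm:class} finds the same two obstructions for the location of the maximum of $d$ dependent sums. Here they affect the leading order.

Edgeworth expansions for the \emph{value} of a high-dimensional maximum were obtained by Koike~\cite{koike}, assuming Stein kernels, which excludes discrete laws; see also~\cite{pooled}. Our Gaussian derivative estimate follows the normal-cone argument of Nazarov~\cite{nazarov}. Fang, Koike, Liu and Zhao~\cite{FKLZ} extended that argument to three derivatives and noted that higher orders are possible. Related estimates appear in~\cite{BFS,physical}. We prove the version we need and claim no novelty for the method. The interpolation between non-Gaussian and Gaussian noise is also standard~\cite{CCK}.

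\section{Main Results}\label{sec:main}

We first allow all flat templates, and then turn to regular sequences.

\subsection{Flat templates}

Flat templates are the most favorable case for Gaussian noise. Their shifts are the vertices of a regular simplex, so by symmetry $\mu(x)$ is a positive multiple of $x$ and every $B_k(x)$ vanishes. No other noise law has this property, even asymptotically.

\begin{thm}[Phase locking characterizes Gaussian noise]\label{thm:flat}
Let $\xi$ have mean zero and variance one, and suppose that it is not Gaussian. There is $c>0$ such that, for infinitely many primes $d$, some flat template $x\in\R^d$ satisfies
\[
\sin B_k(x)\ge c
\]
for at least $cd$ frequencies $k$, one of which is $k=1$. If $\xi$ is sub-Gaussian, this holds for all sufficiently large primes.
\end{thm}

The proof, in Appendix~\ref{app:flat}, never computes $\mu(x)$. The vector $\mu(x)$ is a subgradient of the expected correlation peak, viewed as a function of $x$. If the phases nearly locked, this function would be nearly constant on the torus of flat templates. We construct two flat templates whose expected peaks differ by a constant factor. A biased template must then lie on a path between them.

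\subsection{Regular templates}

Let $g_{\max}=\max_ig_i$, and define
\[
\alpha_d=\frac d{d-1}\,\E g_{\max},\qquad
\beta_d=\frac{d^2}{(d-1)(d-2)}\,(\E g_{\max}^2-1).
\]
The classical asymptotics of Gaussian maxima give $\alpha_d\sim\theta$ and $\beta_d\sim\theta^2$.

\begin{thm}[Expansion of the EfN limit]\label{thm:expansion}
Let $\E\xi^4<\infty$, and fix a regular sequence of templates. For all large $d$ and all $k\ne0$,
\begin{equation}\label{eq:expansion}
\Big|U[k]-\alpha_dX[k]-\frac\kappa2\,\beta_d\,\F\{x^2\}[k]\Big|
\le C\rho_d\theta^2\Big(\theta|X[k]|+\frac{|\kappa|\theta^2}{\sqrt d}\Big)+\varepsilon_d\frac\theta{\sqrt d},
\end{equation}
where $\varepsilon_d$ is a bounded sequence independent of $k$. If $\xi$ is non-lattice, then $\varepsilon_d\to0$.
\end{thm}

The proof is in Appendix~\ref{app:expansion}. The two main terms are those suggested by exponential tilting: with $\Lambda(s)=\log\E e^{s\xi}$, one has $\Lambda'(\theta x_i)\approx\theta x_i+\kappa\theta^2x_i^2/2$. The difficulty is the precision. A typical coefficient has $|X[k]|\asymp d^{-1/2}$, so the first term is only of order $\theta/\sqrt d$, and the error must be smaller still. For lattice noise it need not be, by Proposition~\ref{prop:lattice}.

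To state the consequence for the phases, we measure Fourier magnitudes in units of their root mean square, $d^{-1/2}$.

\begin{definition}
Let $\gamma_d\ge1$. The noise \emph{locks at level $(\gamma_d)$} if every regular sequence of templates satisfies
\[
\max\big\{B_k(x):\ |X[k]|\ge\gamma_d/\sqrt d\big\}\longrightarrow0,
\]
where an empty maximum is zero.
\end{definition}

\begin{thm}[Sharp thresholds for phase locking]\label{thm:class}
Let $\E\xi^4<\infty$ and $\gamma_d\ge1$.
\begin{enumerate}
\item If $\kappa\ne0$, the noise locks at level $(\gamma_d)$ if and only if $\gamma_d/\sqrt{\log d}\to\infty$.
\item If $\kappa=0$ and $\xi$ is lattice, it locks at level $(\gamma_d)$ if and only if $\gamma_d\to\infty$.
\item If $\kappa=0$ and $\xi$ is non-lattice, it locks at every such level, including $\gamma_d\equiv1$.
\end{enumerate}
Whenever the noise locks, $U[k]/(\theta X[k])\to1$ uniformly over the frequencies with $|X[k]|\ge\gamma_d/\sqrt d$.
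\end{thm}

Poisson noise, random signs and uniform noise represent the three cases, in this order. Only in the third are the phases guaranteed to lock at coefficients of typical size. The proof is in Appendix~\ref{app:class}.

The positive statements do not depend on the order of the limits. Since $\E|\hat X[k]-U[k]|^2\le1/M$, the phase error at a locked frequency tends to zero in probability in every joint limit with $M|X[k]|^2\log d\to\infty$.

\section{Skewed and lattice noise}\label{sec:examples}

The two constructions below prove the ``only if'' parts of Theorem~\ref{thm:class}. Each works for all large $d$, and each is a counterexample to~\cite[Theorem~5.2]{BHB}.

\subsection{A second signal from skewed noise}

\begin{proposition}[Hidden signal]\label{prop:hidden}
Fix real numbers $\psi_1,\psi_2,\dots$ and a continuous $1$-periodic function $H\ge0$ with $\int_0^1H=1$. Put $\widehat H(k)=\int_0^1H(t)e(-kt)\,dt$, and let $1\le b_d=O(\theta)$. There is a regular sequence of templates such that, for every fixed $k\ge1$,
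\[
\sqrt d\,X[k]=(1+o(1))\,b_d\,e^{j\psi_k},
\]
and, for every noise law with $\E\xi^4<\infty$,
\begin{equation}\label{eq:hidden}
\frac{\sqrt d}{\log d}\,U[k]=\frac{2b_d}{\theta}\,e^{j\psi_k}+\kappa\,\widehat H(k)+o(1).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:hidden}. Take $b_d=1$ and $\kappa>0$. Let the $\psi_k$ be the phases of Einstein's portrait, and let $H$ be a portrait of Newton. At each fixed frequency with $\widehat H(k)\ne0$, the template has Einstein's phase, while the phase of the EfN limit converges to Newton's.

\subsection{Ties in lattice noise}

\begin{proposition}[Lattice bias]\label{prop:lattice}
Let $\xi$ be lattice with $\E\xi^4<\infty$, and fix $\gamma\ge1$. There are $c>0$ and a regular sequence of templates, with $\max_i|dx_i^2-1|\to0$, such that for all large $d$,
\[
|X[1]|\ge\gamma/\sqrt d\qquad\text{and}\qquad\sin B_1(x)\ge c.
\]
\end{proposition}

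The proof is in Appendix~\ref{app:lattice}. For a binary template with small sidelobes, two shifts tie for the maximum with probability at least of order $\theta/\sqrt d$. An arbitrarily small perturbation of the template decides these ties. It barely moves $X[1]$, but it moves $U[1]$ by an amount comparable to $U[1]$ itself.

\section{Discussion and outlook}\label{sec:disc}

The high-dimensional limit does not make phase locking independent of the noise law. Every non-Gaussian law fails on some flat templates. On regular templates and under a fourth moment condition, skewness and lattice structure are the only obstructions at coefficients of at least typical size.

\subsection{Implications}

\paragraph{Validation.}
Suppose that a reconstruction has a reproducible phase that disagrees with the template. Under white Gaussian noise, this cannot come from aligning pure noise. Proposition~\ref{prop:hidden} shows that under Poisson noise it can.

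\paragraph{Size of the effect.}
Our lower bounds are asymptotic and concern worst-case templates, so they do not conflict with the simulations in~\cite{BHB}. In~\eqref{eq:hidden} with $b_d=1$, the hidden signal dominates only by a factor of order $\kappa\sqrt{\log d}$. Moreover, a regular template has $\sum_k|\F\{x^2\}[k]|^2\le K^2/d$. The skewness term in~\eqref{eq:expansion} therefore exceeds a fixed multiple of $\theta/\sqrt d$ at only $O(\log d)$ frequencies. In Theorem~\ref{thm:flat}, by contrast, a constant fraction of the frequencies are affected.

\subsection{Future work}

\paragraph{Weak coefficients.}
Theorem~\ref{thm:class} does not cover levels $\gamma_d\to0$, and it gives no rate in the third case. We expect higher cumulants and Diophantine properties of the noise law to matter for both questions.

\paragraph{Localized templates.}
It remains open how the thresholds change when $\sqrt d\,\|x\|_\infty$ is allowed to grow. This is the natural setting for a small particle in a large field of view.

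\begin{thebibliography}{99}\small
\bibitem{BHB} A. Balanov, W. Huleihel and T. Bendory. Einstein from noise: statistical analysis. arXiv:2407.05277. Numbering refers to the version whose Section~5 treats other noise statistics.
\bibitem{EM} A. Balanov, W. Huleihel and T. Bendory. Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435.
\bibitem{BFS} A. Belloni, E. X. Fang and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2013.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi. On a new law of large numbers. \emph{J. Analyse Math.} 23, 1970.
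\bibitem{esseen} C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1945.
\bibitem{FKLZ} X. Fang, Y. Koike, S.-H. Liu and Y.-K. Zhao. High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Second edition, Wiley, 1971.
\bibitem{henderson} R. Henderson. Avoiding the pitfalls of single particle cryo-electron microscopy: Einstein from noise. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.
\bibitem{koike} Y. Koike. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
\bibitem{nazarov} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1807, 2003.
\bibitem{paninski} L. Paninski. Convergence properties of three spike-triggered analysis techniques. \emph{Network} 14, 2003.
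\bibitem{petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{rudin} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 1959.
\bibitem{shatsky} M. Shatsky, R. J. Hall, S. E. Brenner and R. M. Glaeser. A method for the alignment of heterogeneous macromolecules from electron microscopy. \emph{J. Struct. Biol.} 166, 2009.
\bibitem{stein} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{wang} S.-H. Wang, Y.-C. Yao, W.-H. Chang and I-P. Tu. Quantification of model bias underlying the phenomenon of ``Einstein from noise''. \emph{Statist. Sinica} 31, 2021.
\bibitem{yinling} J. Yin and S. Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546.
\bibitem{pooled} Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. Preprint, arXiv:2612.50355.
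\bibitem{physical} Gaussian approximation for maxima under physical dependence. Preprint, arXiv:2612.26982.
\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:prelim} lists the basic tools, and Appendix~\ref{app:flat} proves Theorem~\ref{thm:flat}. Appendix~\ref{app:gauss} studies the argmax of a Gaussian vector. Appendix~\ref{app:expansion} transfers those estimates to general noise and proves Theorem~\ref{thm:expansion}. Appendix~\ref{app:lower} contains the two constructions and the proof of Theorem~\ref{thm:class}.

\section{Preliminaries}\label{app:prelim}

\subsection{The expected correlation peak}

For any $x\in\R^d$, define
\[
w(x)=\E\max_\ell\langle n,\T_\ell x\rangle,\qquad m_d=\E\|n\|_\infty.
\]
The function $w$ is positively homogeneous and is unchanged by adding a multiple of $\one$ to $x$. It satisfies $|w(x)-w(y)|\le m_d\|x-y\|_1$. Evaluating the correlation with $y$ at the shift that is optimal for $x$ gives
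\begin{equation}\label{eq:subgrad}
w(y)\ge\langle\mu(x),y\rangle\quad\text{for all }y,\qquad w(x)=\langle\mu(x),x\rangle.
\end{equation}
Note also that $\mu(x)$ is unchanged when $x$ is multiplied by a positive number.

\subsection{Classical results}

Besides Hoeffding's inequality and the standard properties of sub-Gaussian variables, we use the following facts.
\begin{enumerate}
\item[(F1)] \emph{Rudin--Shapiro signs}~\cite{rudin}. There are signs $s_0,s_1,\dots$ such that $|\sum_{r<L}s_re^{jrt}|\le5\sqrt L$ for all $L\ge1$ and real $t$.
\item[(F2)] \emph{Van der Corput's estimate}~\cite[Ch.~VIII]{stein}. For $q\ge1$, all Fourier coefficients of $t\mapsto e^{jq\sin t}$ have modulus at most $Cq^{-1/3}$.
\item[(F3)] \emph{G\"artner--Ellis theorem}~\cite{DZ}. Suppose $L^{-1}\log\E e^{sLZ_L}\to\Gamma(s)$ for all real $s$, with $\Gamma$ finite and differentiable. Then $Z_L$ satisfies the large deviation principle with speed $L$ and rate function the Legendre transform $\Gamma^*$.
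\item[(F4)] \emph{Cram\'er's decomposition theorem}~\cite{feller}. If a sum of two independent variables is Gaussian, so are both summands.
\item[(F5)] \emph{Bikelis' nonuniform Berry--Esseen bound}~\cite{petrov}. If the $Z_i$ are independent and centered with total variance $b^2$, and $\Phi$ is the normal distribution function, then
\[
\Big|\Prob\Big(\sum_iZ_i\le s\Big)-\Phi(s/b)\Big|\le C\,(b+|s|)^{-3}\sum_i\E|Z_i|^3.
\]
\item[(F6)] \emph{Esseen's smoothing inequality}~\cite{petrov}. Let $F_1,F_2$ be distribution functions with characteristic functions $\phi_1,\phi_2$, and let $F_2$ have a density bounded by $b$. Then, for every $T>0$,
\[
\sup|F_1-F_2|\le C\int_{-T}^T\frac{|\phi_1(t)-\phi_2(t)|}{|t|}\,dt+\frac{Cb}T.
\]
\item[(F7)] \emph{Gnedenko's local limit theorem}~\cite{petrov}. Let $\xi$ take values in $\xi_0+h\mathbb Z$, with $h$ maximal, and let $S_m$ be a sum of $m$ independent copies of $\xi$. Then, uniformly in $s\in m\xi_0+h\mathbb Z$,
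\[
\sqrt m\,\Prob(S_m=s)=h(2\pi)^{-1/2}e^{-s^2/(2m)}+o(1).
\]
\end{enumerate}

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

Put $G_d=\max_{2\le r\le d}m_r/\sqrt{\log r}$. We bound $\|\mu(x)\|_2$ in terms of $G_d$, and then find two flat templates whose expected peaks differ by a comparable amount.

\subsection{The norm of the EfN limit}

\begin{lem}\label{lem:norm}
For every $x$, we have $\|\mu(x)\|_2\le CG_d\sqrt{\log d}$. The sequence $G_d$ is bounded if and only if $\xi$ is sub-Gaussian.
\end{lem}

\begin{proof}
By Markov's inequality, $\Prob(|\xi|\le2m_r)^r\ge1/2$, so $\Prob(|\xi|>2m_r)\le1/r$. Hence a bounded $G_d$ implies sub-Gaussian tails. The converse is the usual maximal inequality.

Write $\xi=\xi'+\xi''$, where $\xi'=\xi\,1\{|\xi|\le2m_d\}$. Then $\Prob(|\xi'|>2G_d\sqrt{\log r})\le1/r$ for all $r\ge2$, so $\xi'-\E\xi'$ is sub-Gaussian with parameter $CG_d$. Considering the event that exactly one entry of $n$ exceeds $2m_d$ in modulus gives $m_d\ge\frac d2\E|\xi''|$. Treating the two centered parts separately, we obtain
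\[
w(y)\le CG_d\sqrt{\log d}\,\|y\|_2+2d\,\E|\xi''|\,\|y\|_\infty\le CG_d\sqrt{\log d}\,\|y\|_2.
\]
By~\eqref{eq:subgrad}, $\|\mu(x)\|_2^2\le w(\mu(x))$, and the first claim follows.
\end{proof}

\subsection{Flat templates with different peaks}

The next lemma puts a fixed share of the energy of a flat template into order $\log d$ entries. At this scale, as in the Erd\H{o}s--R\'enyi law of large numbers~\cite{ER}, the maximum depends on a whole rate function.

\begin{lem}\label{lem:peak}
Let $\xi$ be sub-Gaussian, let $\Lambda(s)=\log\E e^{s\xi}$, and set
\[
\Gamma(s)=\Lambda(s/20)+\Lambda(-s/20)+\tfrac{199}{400}s^2.
\]
For every $a>0$, there are flat templates with $w(x)/\sqrt{\log d}\to a/\sqrt{\Gamma^*(a)}$ as $d\to\infty$.
\end{lem}

\begin{proof}
The function $\Gamma$ is smooth, even and convex, with $cs^2\le\Gamma(s)\le Cs^2$. Thus $\Gamma^*$ is finite, continuous and strictly increasing on $[0,\infty)$, with $\Gamma^*(0)=0$. Let $L=\lceil\log d/\Gamma^*(a)\rceil$ and $q=L^6$.

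\emph{Construction.} With the signs of (F1), define
\[
P(t)=\frac{1-e^{jLt}}{20\sqrt L}\sum_{r<L}s_re^{jrt},\qquad Z(t)=e^{jq\sin t},\qquad F=\frac{P+Z}{1+\overline PZ}.
\]
We have $|P|\le1/2$. The polynomial $P$ has $L$ coefficients equal to $1/(20\sqrt L)$, and its other $L$ coefficients equal $-1/(20\sqrt L)$. Since $|Z|=1$, we have $|F|=1$. Since $F(-t)=\overline{F(t)}$, the Fourier coefficients $(f_r)_{r\in\mathbb Z}$ of $F$ are real.

Expanding the denominator gives
\[
F-P=\sum_{i\ge1}(1-|P|^2)(-\overline P)^{i-1}Z^i.
\]
The factor multiplying $Z^i$ has at most $4Li$ nonzero coefficients and modulus at most $2^{1-i}$. Its coefficients therefore have $\ell^1$ norm at most $2^{2-i}\sqrt{Li}$. By (F2), every coefficient of $F-P$ is $O(\sqrt L\,q^{-1/3})=O(L^{-3/2})$. Also $|F'|\le Cq$, so Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tail}
\sum_{|r|>q^3}|f_r|\le Cq^{-1/2}.
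\end{equation}
The periodization of $(f_r)$ modulo $d$ has DFT $d^{-1/2}F(-2\pi k/d)$. Subtracting its mean and multiplying by $\sqrt{d/(d-1)}$ gives a flat template $x$. Let $y\in\R^d$ have entries $f_r$ for $|r|\le q^3$, and zeros elsewhere. By~\eqref{eq:tail}, $w(x)=(1+o(1))w(y)+o(1)$.

\emph{The peak.} Up to a uniform error $O(1/L)$, the numbers $\sqrt L\,y_r$ equal $1/20$ for $L$ indices, $-1/20$ for $L$ indices, and $0$ for the rest. The last group has $\sum y_r^2\to199/200$, because $\|y\|_2\to1$. Since $\Lambda(s)\sim s^2/2$ at zero,
\[
\frac1L\log\E e^{s\sqrt L\langle n,y\rangle}=\frac1L\sum_r\Lambda(s\sqrt L\,y_r)\longrightarrow\Gamma(s).
\]
By (F3), for every $a'>0$,
\[
\Prob\big(\langle n,y\rangle>a'\sqrt L\big)=d^{-\Gamma^*(a')/\Gamma^*(a)+o(1)}.
\]
For $a'>a$, we apply a union bound over all shifts. For $a'<a$, we use $\lfloor d/(2q^3+1)\rfloor=d^{1-o(1)}$ shifts with disjoint supports, whose correlations with $n$ are independent. Together, these show that $\max_\ell\langle n,\T_\ell y\rangle/\sqrt L\to a$ in probability. These variables are bounded in $L^2$ by the sub-Gaussian maximal inequality, so their means converge as well.
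\end{proof}

\begin{lem}\label{lem:two}
If $\xi$ is not Gaussian, then for infinitely many primes $d$ there are flat templates $x^0,x^1$ with
\[
|w(x^1)-w(x^0)|\ge cG_d\sqrt{\log d}.
\]
If $\xi$ is also sub-Gaussian, this holds for all large primes.
\end{lem}

\begin{proof}
First let $\xi$ be sub-Gaussian, so that $G_d$ is bounded. If $a/\sqrt{\Gamma^*(a)}$ were constant in $a$, then $\Gamma^*$, and hence $\Gamma$, would be quadratic. So would $\Lambda(s)+\Lambda(-s)$. The difference of two independent copies of $\xi$ would then be Gaussian, contradicting (F4). Lemma~\ref{lem:peak}, applied with two suitable values of $a$, gives the claim.

Now suppose that $G_d\to\infty$. Infinitely many $r$ satisfy $G_r=m_r/\sqrt{\log r}$. For each, Bertrand's postulate gives a prime $d\in(r/2,r]$. Since $m_r\le m_{2d}\le2m_d$, we get $m_d\ge\frac12G_d\sqrt{\log d}$. The templates $\pm\sqrt{d/(d-1)}\,(\delta_0-\one/d)$ are flat, and their expected peaks add up to at least
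\[
\E\big[\max_in_i-\min_in_i\big]\ge m_d-1.
\]
Let $x^1$ be the one with the larger peak.

Next, draw a flat template with independent uniform phases for $1\le k<d/2$. Given $n$, each correlation is a sum of independent, centered, bounded terms. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $2\|n\|_2^2/(d-1)$. The average of $w$ over these templates is thus at most $3\sqrt{\log d}$, so some $x^0$ has $w(x^0)\le3\sqrt{\log d}$. As $G_d\to\infty$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

Take an odd prime $d$ and templates $x^0,x^1$ from Lemma~\ref{lem:two}. For $k\ne0$, write $X^1[k]=X^0[k]e^{j\psi_k}$, with $|\psi_k|\le\pi$ and $\psi_{d-k}=-\psi_k$. The formula $X^t[k]=X^0[k]e^{jt\psi_k}$ defines a path of flat templates $x^t$, $0\le t\le1$.

The function $t\mapsto w(x^t)$ is Lipschitz. Hence at some $t\in(0,1)$ it has a derivative of modulus at least $cG_d\sqrt{\log d}$. By~\eqref{eq:subgrad}, the function $s\mapsto w(x^s)-\langle\mu(x^t),x^s\rangle$ is minimal at $s=t$. The derivative therefore equals $\langle\mu(x^t),\frac{d}{dt}x^t\rangle$. Writing $U$ for the DFT of $\mu(x^t)$, Parseval's identity and the Cauchy--Schwarz inequality give
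\begin{align*}
cG_d\sqrt{\log d}&\le\Big|\sum_{k\ne0}\psi_k\operatorname{Im}\big(U[k]\overline{X^t[k]}\big)\Big|\\
&\le\pi\,\|\mu(x^t)\|_2\Big(\frac1{d-1}\sum_{k\ne0}\sin^2B_k(x^t)\Big)^{1/2}.
\end{align*}
By Lemma~\ref{lem:norm}, the mean of $\sin^2B_k(x^t)$ is bounded below by a positive constant. Its terms are at most one, so $\sin B_k(x^t)\ge c$ for at least $cd$ frequencies.

Let $k$ be one of them. As $d$ is prime, $[Dy]_i=y_{k^{-1}i}$ defines a permutation $D$ of the coordinates. It preserves the law of $n$ and satisfies $\T_{k\ell}D=D\T_\ell$, so $\mu(Dx)=D\mu(x)$. It also permutes the nonzero frequencies, with $\F\{Dy\}[1]=\F\{y\}[k]$. The flat template $Dx^t$ has the required properties. \qed

\section{The argmax of a Gaussian vector}\label{app:gauss}

Let $G\sim\mathcal N(0,\Sigma)$ in $\R^d$, with $d\ge3$ and $\Sigma$ positive definite. Define
\[
p_a(z)=\Prob\big(\argmax(z+G)=a\big).
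\]
We write $\|\nabla^rp\|_1$ for the sum of the absolute values of all $d^r$ partial derivatives of order $r$.

\begin{lem}[Derivative bounds]\label{lem:deriv}
Fix $r\ge0$. Suppose that every principal submatrix of $\Sigma$ of order at most $r+1$ has its eigenvalues in $[1/2,2]$. Then $\sum_a\|\nabla^rp_a(z)\|_1\le C\theta^r$ for all $z$, where $C$ depends only on $r$.
\end{lem}

\begin{proof}
Let $\varphi$ be the density of $G$. For a nonempty set $I$, let $F_I$ be the set of $y\in\R^d$ whose maximal coordinates are exactly those in $I$. Parametrize $F_I$ by the maximal value $t$ and by the coordinates $y_\ell<t$, $\ell\notin I$. Using Lebesgue measure in these parameters, put
\[
p_I(z)=\int_{F_I}\varphi(y-z)\,dy,\qquad D_I=1+\max_{a,b\in I}|z_a-z_b|.
\]
Then $p_{\{a\}}=p_a$. Only sets with $|I|\le r+1$ will occur.

\emph{Reduction to undifferentiated terms.} We have
\[
\partial_\ell p_I=-p_{I\cup\{\ell\}}\quad(\ell\notin I),\qquad\partial_\one p_I=0,\qquad\partial_{\Sigma v}p_I=-\langle v,z\rangle p_I,
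\]
where $v$ is any vector supported on $I$ with zero sum. The first identity follows by integrating in $y_\ell$. The second holds because $F_I$ is invariant under translation by multiples of $\one$. The third holds because $\langle v,y\rangle=0$ on $F_I$.

Let $a\in I$. The eigenvalue assumption lets us solve $\delta_a=\Sigma v+\beta\one$ on the coordinates in $I$, with $v$ as above and $\|v\|_1+|\beta|\le C$. Correcting the remaining coordinates, we get
\[
\partial_ap_I=-\langle v,z\rangle p_I+\sum_{\ell\notin I}\big([\Sigma v]_\ell+\beta\big)\,p_{I\cup\{\ell\}}.
\]
The coefficients in the sum are bounded and independent of $z$, and $|\langle v,z\rangle|\le CD_I$. Hence the sums $S(s,m,l)=\sum_{|I|=s+1}D_I^m\|\nabla^lp_I\|_1$ satisfy
\[
S(s,m,l+1)\le C\big[S(s+1,m,l)+S(s,m+1,l)+l\,S(s,m,l-1)\big].
\]
By induction on $l$, it suffices to prove $S(s,m,0)\le C\theta^{s+m}$ whenever $s+m\le r$.

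\emph{Distant parts of the faces.} Let $L=2\sqrt{r+1}\,\theta$. Let $F_I'$ be the part of $F_I$ on which $\max_{a\in I}|t-z_a|\le L$. We always have $D_I\le1+2\max_{a\in I}|t-z_a|$. Integrating the coordinates outside $I$ over all of $\R$ leaves the density of $(G_a)_{a\in I}$, which is at most $C\exp(-\sum_{a\in I}(t-z_a)^2/4)$. Therefore
\[
D_I^m\int_{F_I\setminus F_I'}\varphi(y-z)\,dy\le Ce^{-L^2/8}=Cd^{-r-1}.
\]
The sum of these terms over $I$ is bounded.

\emph{The main parts.} For $y\in F_I'$ and a probability vector $\lambda$ supported on $I$, consider the point $y+\Sigma\lambda/L$. If $(y,\lambda)$ and $(y',\lambda')$ give the same point, possibly for different sets $I$, then
\[
0\le\langle y-y',\lambda-\lambda'\rangle=-(\lambda-\lambda')^\top\Sigma(\lambda-\lambda')/L.
\]
The inequality holds because $\lambda$ and $\lambda'$ are supported on maximal coordinates of $y$ and $y'$. Thus $\lambda=\lambda'$ and $y=y'$. The maps are therefore injective, with disjoint images.

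Fix $a\in I$, and parametrize $\lambda$ by $(\lambda_b)_{b\in I\setminus\{a\}}$, a simplex of volume $1/s!$. In the target, subtract coordinate $a$ from the other coordinates in $I$. The Jacobian matrix is then block triangular, and its determinant has modulus
\[
L^{-s}\det\operatorname{Cov}\big((G_b-G_a)_{b\in I\setminus\{a\}}\big)\ge(2L)^{-s}.
\]
Moreover,
\[
\frac{\varphi(y-z+\Sigma\lambda/L)}{\varphi(y-z)}=\exp\Big(-\frac{\langle\lambda,y-z\rangle}L-\frac{\lambda^\top\Sigma\lambda}{2L^2}\Big)\ge e^{-2}.
\]
The images have total probability at most one under the law of $z+G$. Hence
\[
\sum_{|I|=s+1}\int_{F_I'}\varphi(y-z)\,dy\le e^2s!\,(2L)^s.
\]
Since $D_I\le1+2L$ whenever $F_I'$ is nonempty, the proof is complete.
\end{proof}

For a complex function $h$ on the shifts with $|h|\le1$, let $f_\Sigma=\sum_ah(a)p_a$. Write $f_*$ for the case $\Sigma=I_d$, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

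\begin{lem}[Comparison with independent coordinates]\label{lem:compare}
Fix $r$, and let $D=\partial_{v_1}\cdots\partial_{v_r}$ with all $\|v_i\|_\infty\le1$. If $\|\Sigma-I_d\|_{\max}\le1/(2r+6)$, then
\begin{equation}\label{eq:compare}
|Df_\Sigma(z)-Df_*(0)|\le C\theta^r\big(\theta^2\|\Sigma-I_d\|_{\max}+\theta\|z\|_\infty\big).
\end{equation}
For every real $v\perp\one$,
\begin{equation}\label{eq:iid}
\partial_vf_*(0)=\frac{\alpha_d}d\sum_ah(a)v_a,\qquad
\partial_v^2f_*(0)=\frac{\beta_d}d\sum_ah(a)\Big(v_a^2-\frac{\|v\|_2^2}d\Big).
\end{equation}
\end{lem}

\begin{proof}
Along $\Sigma_t=I_d+t(\Sigma-I_d)$, the heat equation gives
\[
\frac{d}{dt}Df_{\Sigma_t}=\frac12\sum_{a,b}(\Sigma-I_d)_{ab}\,\partial_a\partial_bDf_{\Sigma_t}.
\]
Lemma~\ref{lem:deriv} applies with order $r+2$, by Gershgorin's theorem. Applying it also with order $r+1$, to move $z$ to $0$, proves~\eqref{eq:compare}.

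Now let $\Sigma=I_d$. Differentiating the density gives
\[
\partial_ap_a(0)=\E g_{\max}/d,\qquad\partial_a^2p_a(0)=(\E g_{\max}^2-1)/d.
\]
By symmetry in the coordinates other than $a$, for $v\perp\one$ we have $d\,\partial_vp_a(0)=\alpha v_a$ and $d\,\partial_v^2p_a(0)=\beta v_a^2+\beta'\|v\|_2^2$, for constants $\alpha,\beta,\beta'$. Since $\sum_ap_a=1$, we have $\beta'=-\beta/d$. Taking $v=\delta_a-\one/d$ and using $\partial_\one p_a=0$ gives $\alpha=\alpha_d$ and $\beta=\beta_d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:expansion}}\label{app:expansion}

We add a small Gaussian perturbation to the correlations and expand the perturbed version of~\eqref{eq:U}. We remove the perturbation by using the randomness in a small block of noise entries. Only this last step distinguishes lattice from non-lattice laws.

\subsection{Notations}

Throughout, $\E\xi^4<\infty$, the templates satisfy~\eqref{eq:regular}, $k\ne0$, and $d$ is large. The non-vanishing of the spectrum is not used in this appendix. Set
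\[
\sigma=d^{-49/100},\qquad m=\lceil d^{1/20}\rceil,\qquad\eta=\sqrt{m/d},\qquad\lambda=d^{-3/10},
\]
so that $d^{-1/2}\ll\sigma\ll\eta\ll\lambda$.

Let $A$ be the matrix with entries $A_{\ell i}=x_{i-\ell}$, so that $An$ is the vector of correlations. Its columns $A_i$ are unit vectors orthogonal to $\one$, with $\|A_i\|_\infty\le K/\sqrt d$. Put
\[
\omega_i=d^{-1/2}e(-ki/d),\qquad N(y)=\sum_i\omega_iy_i=\F\{y\}[k].
\]
Let $\Pi$ be the orthogonal projection of $\R^d$ onto the frequencies $\pm k$. For a set $J$, let $n^J$ be $n$ with the entries in $J$ replaced by zero.

Let $h$ be any function on the shifts with $|h|\le1$. Fix a smooth real function $\chi$ on $\mathbb C=\R^2$, whose derivatives of each order at least one are bounded. For a random vector $\zeta$ independent of $g'$, define
\[
\Psi_\zeta(u,z)=\E\Big[\chi\big(u+N(\zeta)\big)\;h\big(\argmax(z+A\zeta+\sigma g')\big)\Big],\qquad u\in\mathbb C,\ z\in\R^d.
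\]
An \emph{operator of order $r$} is a product of $r$ derivatives in $z$, along directions of supremum norm at most one, and a fixed number of partial derivatives in $u$. Constants may depend on $\chi$ and on the numbers of derivatives. They do not depend on $h$, $u$, $z$ or the directions.

\subsection{Smoothing by the noise}

The perturbation $\sigma g'$ alone gives derivatives of size $(\theta/\sigma)^r$. The noise improves this to $\theta^r$, even when it is discrete.

\begin{lem}\label{lem:smooth}
Let $D$ be an operator of order $r$, and let $|J|\le\sqrt d$. Then
\[
|D\Psi_{n^J}|\le C(1+|u|)\theta^r,\qquad|D\Psi_{n^J}-D\Psi_g|\le C(1+|u|)\,\theta^{r+3}/\sqrt d.
\]
\end{lem}

\begin{proof}
For $t\in[0,1]$, put $\alpha=1-t$ and $\tau=1-\alpha^2\ge t$. Let $\zeta=\alpha n^J+\sqrt\tau\,g$, and write $\Psi_{t,J}=\Psi_\zeta$. We prove the following by induction on $l\ge0$. For every operator $D$ of order $r$ and every fixed $C_0$, for all large $d$, all $|J|\le C_0\sqrt d$ and all $t$,
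\begin{equation}\label{eq:induct}
|D\Psi_{t,J}|\le C(1+|u|)\,\theta^r\big[1+d^{-l/200}(t+\sigma^2)^{-r/2}\big].
\end{equation}

\emph{Base case.} Condition on $n$ and $\Pi g$. This fixes $N(\zeta)$, and leaves $A\zeta+\sigma g'$ Gaussian with covariance
\[
\tau A(I_d-\Pi)A^\top+\sigma^2I_d=(\tau+\sigma^2)\Sigma.
\]
The entries of $A\Pi A^\top$ have modulus at most $2|X[k]|^2$. By~\eqref{eq:Xrho}, $\|\Sigma-I_d\|_{\max}\le5\rho_d\to0$. Lemma~\ref{lem:deriv}, rescaled, together with $\E|N(\zeta)|\le1$, gives~\eqref{eq:induct} for $l=0$.

\emph{Inductive step.} Write $D\Psi_{t,J}=\E F(\zeta)$, where $F$ includes the average over $g'$. The function $F$ is smooth, with derivatives of at most linear growth. Gaussian integration by parts gives
\[
\frac{d}{d\alpha}\E F(\zeta)=\sum_{i\notin J}\E\big[n_i\partial_iF(\zeta)-\alpha\,\partial_i^2F(\zeta)\big]-\alpha\sum_{i\in J}\E\,\partial_i^2F(\zeta).
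\]
The derivative $\partial_i$ acts as $\mathcal D_i$, the derivative in $(u,z)$ along $(\omega_i,A_i)$. This is $d^{-1/2}$ times a bounded combination of operators of order at most one.

For $i\notin J$, let $q(y)=\mathcal D_iD\Psi_{t,J\cup\{i\}}(u+y\omega_i,z+yA_i)$. The $i$-th summand equals $\E[\xi q(\alpha\xi)-\alpha q'(\alpha\xi)]$. In its Taylor expansion at zero, the terms in $q(0)$ and $q'(0)$ have total mean zero. Its modulus is therefore at most
\[
\E\Big[(|\xi|+|\xi|^3)\sup_{|y|\le|\xi|}|q''(y)|\Big].
\]
Apply~\eqref{eq:induct} to $q''$, with orders up to $r+3$. We have $1+|u+y\omega_i|\le(1+|u|)(1+|\xi|)$, so four moments of $\xi$ suffice. There are at most $d$ such summands, each with a factor $d^{-3/2}$. There are $O(\sqrt d)$ summands with $i\in J$, each with a factor $d^{-1}$. Since $\Psi_{1,J}=\Psi_g$, integration over $[t,1]$ gives
\begin{align}
|D\Psi_{t,J}-D\Psi_g|
&\le C(1+|u|)\frac{\theta^{r+3}}{\sqrt d}\int_t^1\big[1+d^{-l/200}(s+\sigma^2)^{-(r+3)/2}\big]\,ds\notag\\
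&\le C(1+|u|)\frac{\theta^{r+3}}{\sqrt d}\big[1+d^{-l/200}\sigma^{-1}(t+\sigma^2)^{-r/2}\big].\label{eq:step}
\end{align}
The base case at $t=1$ gives $|D\Psi_g|\le C(1+|u|)\theta^r$. Also $\theta^3/(\sigma\sqrt d)\le Cd^{-1/200}$. This proves~\eqref{eq:induct} for $l+1$.

Both claims follow from~\eqref{eq:induct} and~\eqref{eq:step} with $t=0$ and $l=100(r+1)$.
\end{proof}

\subsection{A block of noise entries}

For shifts $a\ne b$, let $c_i=\sqrt d\,(x_{i-b}-x_{i-a})$. Then $|c_i|\le2K$, and the mean of $c_i^2$ over all $i$ is at least $2-2\rho_d$. By Hoeffding's inequality for sampling without replacement, a random set $J$ of size $m$ satisfies
\begin{equation}\label{eq:block}
\sum_{i\in J}c_i^2\ge m\qquad\text{for all }a\ne b
\end{equation}
with probability at least $1-d^2e^{-cm}>0$. Fix such a set $J$. Define
\[
Y=An^J,\qquad N'=N(n^J),\qquad Q=\frac K{\sqrt d}\sum_{i\in J}|n_i|+\sigma\|g'\|_\infty.
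\]
The variable $Q$ is independent of $n^J$. It bounds $|N(n)-N'|$, $\|An-Y\|_\infty$ and $\|An+\sigma g'-Y\|_\infty$. Minkowski's and Markov's inequalities give
\begin{equation}\label{eq:Q}
\E Q^4\le Cd^{-9/5},\qquad\Prob(Q>\lambda)\le Cd^{-3/5}.
\end{equation}
Let $Y_{(1)}\ge Y_{(2)}\ge Y_{(3)}$ be the three largest entries of $Y$.

\begin{lem}[Near ties]\label{lem:ties}
For $s\ge\eta$ and $r\in\{1,2\}$,
\[
\E\big[(1+|N'|)\,1\{Y_{(1)}-Y_{(r+1)}\le s\}\big]\le C(\theta s)^r.
\]
\end{lem}

\begin{proof}
The event $\{\sigma\|g'\|_\infty\le\eta\}$ is independent of $n$ and has probability $1-o(1/d)$. It thus suffices to prove the bound for $\tilde Y=Y+\sigma g'$, with $3s$ in place of $s$.

Assign the shifts independently and uniformly to three classes $I_1,I_2,I_3$. With probability $1/27$, the three largest entries of $\tilde Y$ lie in $I_1,I_2,I_3$, in this order. For a fixed assignment, let $M_i$ be the maximum of $\tilde Y$ on $I_i$. With $h=\one_{I_1}$ and $\chi(u)=\sqrt{1+|u|^2}$,
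\[
\Psi_{n^J}(0,s_2\one_{I_2}+s_3\one_{I_3})=\E\big[\chi(N')\,1\{M_1-M_2>s_2,\ M_1-M_3>s_3\}\big].
\]
For $r=1$, take the difference between $s_2=0$ and $s_2=3s$, with $s_3=0$. For $r=2$, take the mixed difference over $[0,3s]^2$. These differences are the $\chi(N')$-weighted probabilities of
\[
\{0<M_1-M_2\le3s,\ M_1>M_3\}\quad\text{and}\quad\{0<M_1-M_2\le3s,\ 0<M_1-M_3\le3s\}.
\]
By Lemma~\ref{lem:smooth}, they are at most $C\theta s$ and $C\theta^2s^2$. Averaging over the assignment finishes the proof.
\end{proof}

For $a\neq b$, put $W=\sum_{i\in J}c_in_i$ and $\tilde W=W+\sigma\sqrt d\,(g_b'-g_a')$. Let $E_{ab}(s)$ be the larger of
\[
|\Prob(W\le s)-\Prob(\tilde W\le s)|\qquad\text{and}\qquad|\Prob(W<s)-\Prob(\tilde W\le s)|.
\]

\begin{lem}[One pair of shifts]\label{lem:pair}
Uniformly in $a\neq b$ and $s\in\R$,
\[
E_{ab}(s)\le\varepsilon_d'\,m^{-1/2}(1+|s|/\sqrt m)^{-2},
\]
where $\varepsilon_d'$ is bounded, and tends to zero if $\xi$ is non-lattice.
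\end{lem}

\begin{proof}
By~\eqref{eq:block}, the variance of $W$ lies in $[m,4K^2m]$. The added Gaussian has variance $2d\sigma^2\asymp m^{2/5}$. Apply (F5) to $W$ and to $\tilde W$. The two normal approximations differ by at most $Cm^{-3/5}(1+|s|/\sqrt m)^{-3}$. Hence
\begin{equation}\label{eq:nonunif}
E_{ab}(s)\le Cm^{-1/2}(1+|s|/\sqrt m)^{-3}.
\end{equation}

Now let $\xi$ be non-lattice, and let $\phi$ be the characteristic function of $W$. There is a fixed $t_0>0$ such that $|\phi(t)|\le e^{-mt^2/4}$ for $|t|\le t_0$. The characteristic function of $\tilde W$ is $\phi(t)e^{-d\sigma^2t^2}$, so Fourier inversion bounds its density by $Cm^{-1/2}$.

Fix $T>t_0$. By~\eqref{eq:block}, at least $m/(8K^2)$ indices in $J$ have $|c_i|\ge1/2$. Since $\xi$ is non-lattice, $|\E e^{jt\xi}|$ is bounded away from one on $t_0/2\le|t|\le2KT$. Thus $|\phi(t)|\le e^{-c_Tm}$ on $t_0\le|t|\le T$, for some $c_T>0$. By (F6),
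\[
\sup_sE_{ab}(s)\le C\int_0^{t_0}e^{-mt^2/4}\,d\sigma^2t\,dt+Ce^{-c_Tm}\log\frac T{t_0}+\frac C{T\sqrt m}.
\]
The integral is $O(m^{-3/5})$. As $T$ is arbitrary, $\sup_sE_{ab}(s)=o(m^{-1/2})$, uniformly in $a\ne b$. Multiplying the $1/3$ power of this bound by the $2/3$ power of~\eqref{eq:nonunif} proves the lemma.
\end{proof}

\subsection{Removing the perturbation}

In the rest of this appendix, $h(a)=e(ka/d)$ and $\tilde R=\argmax(An+\sigma g')$.

\begin{lem}\label{lem:remove}
We have $\big|U[k]-\E[N(n)h(\tilde R)]\big|\le C\varepsilon_d'\,\theta/\sqrt d+C\theta^2d^{-3/5}$.
\end{lem}

\begin{proof}
By~\eqref{eq:U}, the difference is $\E[N(n)(h(R)-h(\tilde R))]$. Put $\Delta=Y_{(1)}-Y_{(2)}$. If $Q\le\lambda$ and $\Delta>2\lambda$, then $R=\tilde R$. By~\eqref{eq:Q} and Lemma~\ref{lem:ties}, replacing $N(n)$ by $N'$ therefore costs at most
\[
2\,\E[Q\,1\{Q>\lambda\}]+2\lambda\,\Prob(\Delta\le2\lambda)\le C\theta d^{-3/5}.
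\]
By Lemma~\ref{lem:ties} again, the event $\{Y_{(1)}-Y_{(3)}\le2\lambda\}$ then contributes at most $C\theta^2d^{-3/5}$.

Condition on a value of $n^J$ outside this event. Let $a,b$ index the largest and second largest entries of $Y$. If $Q\le\lambda$, both $R$ and $\tilde R$ lie in $\{a,b\}$. In that case, $R=a$ when $W<\sqrt d\,\Delta$ and $R=b$ when $W>\sqrt d\,\Delta$. The same holds for $\tilde R$ and $\tilde W$. However ties are broken, it follows that
\[
\big|\E[h(R)-h(\tilde R)\mid n^J]\big|\le2E_{ab}(\sqrt d\,\Delta)+C\,\Prob(Q>\lambda).
\]
The second term contributes $O(d^{-3/5})$. For the first, use Lemma~\ref{lem:pair}, and then Lemma~\ref{lem:ties} on dyadic ranges of $\Delta/\eta$. Its contribution is at most
\[
\frac{2\varepsilon_d'}{\sqrt m}\,\E\big[|N'|(1+\Delta/\eta)^{-2}\big]
\le\frac{C\varepsilon_d'}{\sqrt m}\sum_{i\ge0}4^{-i}\,\theta\,2^i\eta\le\frac{C\varepsilon_d'\,\theta}{\sqrt d}.\qedhere
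\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expansion}}

Take $\chi=1$, and drop the argument $u$. With $q_i(y)=\Psi_{n^{\{i\}}}(yA_i)$, we have
\[
\E[N(n)h(\tilde R)]=\sum_i\omega_i\,\E[\xi q_i(\xi)].
\]
Lemma~\ref{lem:smooth} gives $|q_i'''|\le C\theta^3d^{-3/2}$. Expanding $q_i$, $q_i'$ and $q_i''$ at zero, and using $\E\xi^4<\infty$, we obtain
\[
\E[\xi q_i(\xi)]=\E q_i'(\xi)+\frac\kappa2\,\E q_i''(\xi)+O(\theta^3d^{-3/2}).
\]
Let $v=\sum_i\omega_iA_i$, so that $v_\ell=X[k]e(-k\ell/d)$. Extend $\partial_v$ to complex $v$ by linearity. Summing over $i$ gives
\begin{equation}\label{eq:cumulant}
\E[N(n)h(\tilde R)]=\partial_v\Psi_n(0)+\frac\kappa2\sum_i\omega_i\,\partial_{A_i}^2\Psi_n(0)+O(\theta^3/d).
\end{equation}

We have $\Psi_g=f_\Sigma$ for $\Sigma=AA^\top+\sigma^2I_d$, and $\|\Sigma-I_d\|_{\max}\le\rho_d+\sigma^2$. By Lemma~\ref{lem:smooth} and~\eqref{eq:compare}, replacing $\Psi_n$ by $f_*$ in~\eqref{eq:cumulant} costs at most
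\begin{equation}\label{eq:cost}
C\Big(\rho_d+\frac\theta{\sqrt d}\Big)\theta^2\Big(\theta|X[k]|+\frac{|\kappa|\theta^2}{\sqrt d}\Big).
\end{equation}
If $\rho_d\ge\theta/\sqrt d$, this is bounded by the first error term of~\eqref{eq:expansion}. Otherwise,~\eqref{eq:Xrho} gives $|X[k]|^2\le2\theta/\sqrt d$, and~\eqref{eq:cost} is $o(\theta/\sqrt d)$.

Finally,~\eqref{eq:iid} gives $\partial_vf_*(0)=\alpha_dX[k]$ and
\[
\sum_i\omega_i\,\partial_{A_i}^2f_*(0)=\frac{\beta_d}d\sum_{a,i}e(ka/d)\,\omega_i\Big(x_{i-a}^2-\frac1d\Big)=\beta_d\,\F\{x^2\}[k].
\]
Together with Lemma~\ref{lem:remove}, this proves~\eqref{eq:expansion} with $\varepsilon_d=C\varepsilon_d'+o(1)$. \qed

\section{The constructions and the classification}\label{app:lower}

Both constructions start from $y_i=s_i\sqrt{H(i/d)/d}$, where the $s_i$ are independent uniform signs and $H$ is as in Proposition~\ref{prop:hidden}. Then $\|y\|_2\to1$. With probability tending to one,
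\begin{equation}\label{eq:signs}
\max_k|\F\{y\}[k]|+\max_{\ell\ne0}|\langle y,\T_\ell y\rangle|\le C\theta/\sqrt d.
\end{equation}
This follows from Hoeffding's inequality and a union bound. For the second term, note that each product $y_iy_{i-\ell}$ shares an index with at most two others. The products therefore split into three groups, each consisting of independent variables.

\subsection{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

Fix signs satisfying~\eqref{eq:signs}, and modify the DFT of $y$ as follows. Set the coefficient at $0$ to zero. For $1\le k\le\log d$, set the coefficient at $k$ to $b_de^{j\psi_k}/\sqrt d$, and the coefficient at $-k$ to its conjugate. Replace any other vanishing coefficient by $d^{-2}$. Normalize the resulting vector to obtain a template $x$.

The modification changes each entry by $O(\theta^3/d)$. Hence $\rho_d=O(\theta^3/\sqrt d)$, and $dx_i^2=H(i/d)+o(1)$ uniformly in $i$. The sequence is therefore regular and has the stated coefficients $X[k]$. For fixed $k$, convergence of Riemann sums gives
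\[
\sqrt d\,\F\{x^2\}[k]=\sum_ix_i^2\,e(-ki/d)\longrightarrow\widehat H(k).
\]
Multiplying~\eqref{eq:expansion} by $\sqrt d/\log d=2\sqrt d/\theta^2$ yields~\eqref{eq:hidden}. \qed

\subsection{Proof of Proposition~\ref{prop:lattice}}\label{app:lattice}

Take $H=1$. By the central limit theorem, $\sqrt d\,|\F\{y\}[1]|\in[\gamma+1,\gamma+2]$ with probability bounded away from zero. Fix signs for which this and~\eqref{eq:signs} hold. Let $\bar s=O(\theta/\sqrt d)$ be their mean, and put
\[
x^0=\frac{s-\bar s\one}{\sqrt{d(1-\bar s^2)}}.
\]
These vectors have unit norm and zero mean, and they satisfy~\eqref{eq:regular}. We apply the notation and lemmas of Appendix~\ref{app:expansion} to them, with $k=1$.

Let $V=jX^0[1]/|X^0[1]|$. Let $v$ be the real vector whose DFT equals $V$ at frequency $1$, equals $\overline V$ at frequency $-1$, and vanishes elsewhere. Let $\mathcal E$ be the event that two shifts $a,b$ both maximize $\langle n,\T_\ell x^0\rangle$ and satisfy $\langle n,\T_av\rangle-\langle n,\T_bv\rangle\ge1$. We first prove that
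\begin{equation}\label{eq:tieprob}
\Prob(\mathcal E)\ge c\,\theta/\sqrt d.
\end{equation}

\paragraph{Near ties between distant shifts.}
Let $I_1$ and $I_2$ be the shifts within cyclic distance $d/8$ of $0$ and of $d/2$. Take $h=\one_{I_1}$ and $u=-V$. Let $0\le\chi\le1$ be smooth and supported in the disc of radius $1/4$ about zero, with $\chi(0)=1$. By~\eqref{eq:iid} and $\partial_\one f_*=0$,
\[
\partial_{\one_{I_2}}f_*(0)=-\alpha_d|I_1||I_2|/d^2\sim-\theta/16.
\]
Condition on $\Pi g$. The vector $Ag+\sigma g'$ then has a covariance within $O(\theta/\sqrt d)$ of $I_d$, entry by entry. When $\chi(N(g)-V)\ne0$, its mean has supremum norm at most $2|N(g)||X^0[1]|=O(d^{-1/2})$. Also $\E\chi(N(g)-V)\ge c$, because $N(g)$ is a standard complex Gaussian and $|V|=1$. Hence~\eqref{eq:compare} gives $\partial_{\one_{I_2}}\Psi_g(u,0)\le-c\theta$. By Lemma~\ref{lem:smooth} and Taylor's theorem,
\[
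\Psi_{n^J}(u,0)-\Psi_{n^J}(u,\eta\one_{I_2})\ge c\theta\eta-O(\eta\theta^4/\sqrt d+\eta^2\theta^2)\ge c\theta\eta/2.
\]
The left side is at most the probability of the following event: $|N'-V|\le1/4$, the maximum of $Y+\sigma g'$ lies in $I_1$, and some entry in $I_2$ is within $\eta$ of it.

Discard the events $\{\sigma\|g'\|_\infty>\eta\}$ and $\{Y_{(1)}-Y_{(3)}\le2\lambda\}$. Both have probability $o(\theta\eta)$, the second by Lemma~\ref{lem:ties}. We conclude that, with probability at least $c\theta\eta$, the vector $n^J$ has all of the following properties:
\begin{itemize}
\item the two largest entries of $Y$ are at some $a\in I_1$ and $b\in I_2$, with $|Y_a-Y_b|\le3\eta$;
\item $Y_{(1)}-Y_{(3)}>2\lambda$;
\item $|N'-V|\le1/4$.
\end{itemize}

\paragraph{From near ties to exact ties.}
Condition on such a value of $n^J$. Put $t_i=(s_{i-a}-s_{i-b})/2\in\{0,\pm1\}$. The correlations at $a$ and $b$ are equal exactly when $\sum_it_in_i=0$. The part of this sum outside $J$ has modulus at most $2\sqrt m$.

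By~\eqref{eq:block}, there is a set $J'\subseteq J$ of size at least $m/10$ on which $t_i$ is a nonzero constant. By Chebyshev's inequality, the part of the sum over $J\setminus J'$ has modulus at most $2\sqrt m$ with probability at least $3/4$. Given such values of the entries outside $J'$, a tie requires $\sum_{i\in J'}n_i$ to equal a prescribed number of modulus at most $4\sqrt m$. Since $\sum_it_i=0$, this number lies in the lattice coset that carries a sum of $|J'|$ copies of $\xi$. By (F7), the tie has conditional probability at least $c/\sqrt m$. By~\eqref{eq:Q}, this remains true, with a smaller $c$, if we also require $Q\le\lambda$.

On that event, both $a$ and $b$ are maximizers, and $|N(n)-V|\le3/8$. Since
\[
\langle n,\T_\ell v\rangle=2\operatorname{Re}\big(N(n)\overline V\,e(\ell/d)\big),
\]
this correlation is at least $2(1/\sqrt2-3/8)>1/2$ on $I_1$, and less than $-1/2$ on $I_2$. So $\mathcal E$ occurs. Thus $\Prob(\mathcal E)\ge c\theta\eta/\sqrt m$, which is~\eqref{eq:tieprob}.

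\paragraph{From ties to phase bias.}
On $\mathcal E$, use the shift $a$ for $x^0+v/d$ and the shift $b$ for $x^0-v/d$. Off $\mathcal E$, use one maximizer for $x^0$ in both cases. This gives
\[
w(x^0+v/d)+w(x^0-v/d)-2w(x^0)\ge\Prob(\mathcal E)/d.
\]
By continuity of $w$, the same inequality holds, with half the right side, at a zero-mean vector $x^1$ with $\|x^1-x^0\|_2\le d^{-2}$ and $X^1[k]\ne0$ for all $k\ne0$. Put $x^\pm=x^1\pm v/d$. By~\eqref{eq:subgrad},
\[
w(x^1)\ge w(x^\pm)\mp\langle\mu(x^\pm),v\rangle/d.
\]
Adding these two inequalities shows that $\langle\mu(x^+)-\mu(x^-),v\rangle\ge\Prob(\mathcal E)/2$. By~\eqref{eq:tieprob}, one of $x^+$ and $x^-$, once normalized, is a template $x$ with
\begin{equation}\label{eq:imag}
2\,\Big|\operatorname{Im}\Big(U[1]\,\frac{\overline{X^0[1]}}{|X^0[1]|}\Big)\Big|=|\langle\mu(x),v\rangle|\ge\frac{c\,\theta}{\sqrt d}.
\end{equation}

These templates satisfy $\rho_d=O(\theta/\sqrt d)$ and $dx_i^2=1+O(\theta/\sqrt d)$. They are therefore regular, with $\F\{x^2\}[1]=O(\theta/d)$. Moreover, $X[1]/X^0[1]\to1$, so $\gamma/\sqrt d\le|X[1]|\le C/\sqrt d$. Theorem~\ref{thm:expansion} now gives $|U[1]|\le C\theta/\sqrt d$. Together with~\eqref{eq:imag}, this proves $\sin B_1(x)\ge c$ for all large $d$. \qed

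\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

\paragraph{Sufficiency.}
Every template has $|\F\{x^2\}[k]|\le d^{-1/2}$. When $|X[k]|\ge\gamma_d/\sqrt d$, Theorem~\ref{thm:expansion} therefore gives
\[
\Big|\frac{U[k]}{\alpha_dX[k]}-1\Big|\le C\Big(\rho_d\theta^2+\frac{|\kappa|\theta+\varepsilon_d}{\gamma_d}\Big).
\]
In each of the three cases, the stated condition makes the right side tend to zero. This proves locking. Since $\alpha_d\sim\theta$, it also gives $U[k]/(\theta X[k])\to1$ uniformly.

\paragraph{Necessity.}
Suppose that $\kappa\ne0$ and that $\gamma_d\le C_0\theta$ for infinitely many $d$, where $C_0\ge1$. Apply Proposition~\ref{prop:hidden} with $b_d=2C_0\theta$, $\psi_1=\pi/2$ and $H(t)=1+\cos2\pi t$. Along this subsequence, $|X[1]|\ge\gamma_d/\sqrt d$ for large $d$. The phase of $X[1]$ tends to $\pi/2$, whereas
\[
\frac{\sqrt d}{\log d}\,U[1]\longrightarrow4C_0j+\frac\kappa2.
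\]
Thus $B_1(x)$ has a positive limit, and the noise does not lock.

Finally, suppose that $\xi$ is lattice and that $\gamma_d\le\gamma$ for infinitely many $d$. Proposition~\ref{prop:lattice} gives a regular sequence with $|X[1]|\ge\gamma_d/\sqrt d$ and $\sin B_1(x)\ge c$ along this subsequence. Again, the noise does not lock. \qed

\end{document}
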